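# Minimum overrun probability problems with log-concave risk functions: approximation with relative error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The elements of a combinatorial structure consume independent random amounts of a resource. A structure is sought that minimizes the probability of exceeding a given budget. The min-sum controllable risk model minimizes only a union bound on this probability. We show that the probability itself, however small, can be minimized within a factor $1+\varepsilon$ without enlarging the budget, if the risk (tail) functions are log-concave and given as piecewise polynomials on bounded intervals. Polynomial time approximation schemes are obtained for paths, spanning trees, arborescences, matroid bases and, with randomization, perfect matchings. For the graph structures and log-concave densities, such as uniform ones, the exponent of the running time is $O(\log(1/\varepsilon))$. Fully polynomial schemes are ruled out under standard complexity assumptions. Without log-concavity, no polynomial approximation factor is achievable unless P = NP.

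**KEYWORDS**

approximation scheme, chance constraint, interval data, log-concavity, matroid, rare event, risk, shortest path, spanning tree

## 1 | INTRODUCTION

A planner who commits to a route or a network before its times or costs are known wants to stay within the deadline or the budget. The acceptable probability of failure is often $10^{-3}$ or $10^{-6}$. At such levels one needs a guarantee with a relative error that refers to the original budget. This article provides such guarantees.

Let $E=\{1,\dots,m\}$, and let $\mathcal S(E)$ be a nonempty family of nonempty subsets of $E$, called *structures*. For numbers or vectors $u_e$, write $u(S)=\sum_{e\in S}u_e$. Element $e$ consumes a random amount $X_e\in[c_e,d_e]$ of a resource, where $0\le c_e\le d_e$ are integers. Its *risk function* is $f_e(x)=\Pr(X_e>x)$, and $f_e(x)>0$ for $x<d_e$.

Each $f_e$ is piecewise polynomial, with all its rational breakpoints and coefficients listed in the input. The input also contains an integer budget $B\ge0$. The input length is denoted by $|I|$.

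**Problem MIN-OVERRUN.**
$$\min_{S\in\mathcal S(E)}R(S),\qquad\text{where } R(S)=\Pr\big(X(S)>B\big).$$

The optimal value is denoted by $R^*$. All our algorithms require the first assumption below. The second one is stronger and gives faster algorithms.

**Assumption 1.** The variables $X_e$ are independent, and $\ln f_e$ is concave on $(-\infty,d_e)$ for each $e\in E$.

**Assumption 2.** The variables $X_e$ are independent, and each of them is constant or has a log-concave density.

Assumption 1 is the increasing failure rate condition of reliability theory. Assumption 2 holds, for example, for uniform and triangular distributions.

The motivation comes from the following problem of Gurevsky et al. [15], which extends the interval data models of Chen et al. [6, 7].

**Problem MIN-RISK.**
$$\min_{(S,x)}\sum_{e\in S}f_e(x_e),\quad\text{subject to}\quad x(S)\le B,\quad S\in\mathcal S(E),\quad x_e\in\{c_e,\dots,d_e\},\ e\in S.$$

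In [15], the functions $f_e$ are concave and nonincreasing on $[c_e,d_e]$ and have a common value range. Once this range is scaled to $[0,1]$, they are log-concave risk functions in our sense. The linear functions $(d_e-x)/(d_e-c_e)$ of [6, 7] correspond to uniform distributions. If $x(S)\le B$, then an overrun requires $X_e>x_e$ for some $e\in S$. Thus, the objective of MIN-RISK is a union bound on $R(S)$.

**Comment 1.** Minimizing this bound can be exponentially worse than minimizing $R(S)$. Let $B=3n$, $n\ge3$, and consider two paths with independent uniform data. The first has $n$ arcs with interval $[0,4]$, and the second has one arc with interval $[0,6n]$. Their smallest total risks are $n/4$ and $1/2$, so MIN-RISK selects the second. Its overrun probability is $1/2$, while that of the first is at most $e^{-n/8}$ by Hoeffding's inequality.

The path case of MIN-OVERRUN goes back to Frank [11]. Normal distributions, for which only means and variances matter, were treated by Ishii et al. [16], Nikolova et al. [24] and Nikolova [23]. For general independent distributions, Li and Deshpande [18] and Li and Yuan [19] find a structure with
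$$\Pr\big(X(S)>(1+\varepsilon)B\big)\le R^*+\varepsilon .$$
Knapsack versions were studied by Kleinberg et al. [17], Goel and Indyk [12], and De [10]. The last of these keeps the capacity for several classes of distributions and allows an additive error in the probability. Our guarantee is
$$\Pr\big(X(S)>B\big)\le(1+\varepsilon)R^*. \tag{1}$$
We are not aware of an earlier result of this form for paths or spanning trees, even with uniform distributions.

Several of our tools are known. Exponential tilting is classical, see Bahadur and Ranga Rao [2]. Chernoff bounds serve as safe approximations in [17] and in Nemirovski and Shapiro [22]. The idea of matching a few Fourier coefficients by a pseudo-polynomial algorithm is from [18]. Matching $O(\log(1/\varepsilon))$ moments is used by Daskalakis and Papadimitriou [9] for sums of indicators. The main additional ingredient is an exact formula for $R(S)$ as a Chernoff bound times the maximum of a log-concave density. This maximum does not depend on the location of the distribution and is stable under rounding. For this reason the budget never has to be rounded.

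Section 2 derives the formula and reduces MIN-OVERRUN to problems with additive weights. Section 3 solves these problems for paths, spanning trees, arborescences, perfect matchings and matroid bases. It also gives a weaker guarantee for every family that admits linear optimization. Section 4 treats the reverse and bicriteria versions. Section 5 contains three hardness results, and Section 6 gives a summary and open questions.

## 2 | REDUCTION TO PROBLEMS WITH ADDITIVE WEIGHTS

Assumption 1 holds throughout Sections 2–4. We use three known facts.

- **(F1)** A sum of independent variables with log-concave tail functions has a log-concave tail function (Barlow et al. [4]).
- **(F2)** A log-concave density $p$ with variance $v$ satisfies $1/\sqrt{12v}\le\sup p\le1/\sqrt v$ (see Bobkov and Chistyakov [5]).
- **(F3)** If $Y$ has a log-concave density, then $\mathbb E|Y|^j\le(2j\,\mathbb E|Y|)^j$ for all integers $j\ge1$ (see Lovász and Vempala [20]).

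Note that $R(S)=0$ if and only if $d(S)\le B$. Whether $R^*=0$ is therefore decided by one linear optimization. From now on, $d(S)\ge B+1$ for all structures. Fix an integer $L$, bounded by a polynomial in $|I|$, such that
$$L\ge1-\sum_{e\in E}\ln f_e\Big(d_e-\frac1{2m}\Big).$$
Put $R_S(x)=\Pr(X(S)>x)$. If $X_e>d_e-1/(2m)$ for all $e\in S$, then $X(S)>B+1/2$. Hence,
$$R(S)\ge R_S(B+1/2)\ge e^{1-L}. \tag{2}$$

For $\lambda>0$, put $w_e=\ln\mathbb E e^{\lambda X_e}$. Let $\tilde X_e$ be independent *tilted* variables: the law of $\tilde X_e$ has density $e^{\lambda x-w_e}$ with respect to the law of $X_e$. Define
$$Y_e=\lambda(\tilde X_e-\mathbb E\tilde X_e),\qquad v_e=\mathbb EY_e^2,\qquad \varphi_e(\xi)=\mathbb Ee^{\mathrm i\xi Y_e}.$$
Let $Z$ be an independent exponential variable with mean 1, and put $Y_S=1-Z+\sum_{e\in S}Y_e$. This variable has variance $1+v(S)$ and characteristic function
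$$\varphi_S(\xi)=\frac{e^{\mathrm i\xi}}{1+\mathrm i\xi}\prod_{e\in S}\varphi_e(\xi).$$
Let $Q(S)$ be the supremum of its density. All these quantities depend on $\lambda$. Finally, put
$$U_\lambda(S)=e^{w(S)-\lambda B}\,Q(S).$$

Let $1/\delta\ge10$ be an integer, and put $\lambda_0=\delta/d(E)$. Denote by $\Lambda$ the set of the numbers $\lambda_0(1+\delta/L)^j$, $j=0,1,\dots$, that do not exceed $2L$. Its size is polynomial in $|I|$ and $1/\delta$.

**Theorem 1.** *Under Assumption 1, for every structure $S$ and every $\lambda>0$, the density of $Y_S$ is log-concave and*
$$R(S)\le U_\lambda(S)=\sup_x e^{\lambda(x-B)}R_S(x). \tag{3}$$
*Moreover, $U_\lambda(S)\le e^\delta R(S)$ for some $\lambda\in\Lambda$. Consequently, $R(S)=\inf_{\lambda>0}U_\lambda(S)$.*

*Proof.* The variable $Y_S$ is a translate of $\lambda\tilde X(S)-Z$. The density of the latter at the point $\lambda x$ equals
$$\mathbb E\big[e^{-\lambda(\tilde X(S)-x)}\mathbf 1_{\tilde X(S)>x}\big]=e^{\lambda x-w(S)}R_S(x).$$
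This function is log-concave by (F1). Taking its supremum gives (3).

Let $\lambda^*\ge0$ be the right derivative at $B$ of the convex function $-\ln R_S$. By (2), $\lambda^*\le2L$. By convexity,
$$R_S(x)\le R(S)\,e^{-\lambda^*(x-B)}\quad\text{for all }x. \tag{4}$$

Suppose that $\lambda^*\ge\lambda_0$. Take the largest $\lambda\in\Lambda$ with $\lambda\le\lambda^*$. Then $\theta=\lambda/\lambda^*\in[1-\delta/L,1]$, and (4) and (2) give
$$e^{\lambda(x-B)}R_S(x)\le\big(e^{\lambda^*(x-B)}R_S(x)\big)^\theta\le R(S)^\theta\le e^\delta R(S).$$

If $\lambda^*<\lambda_0$, take $\lambda=\lambda_0$. For $x\le B$, the expression under the supremum in (3) is at most $R(S)$ by (4). For $B<x<d(E)$ it is at most $e^\delta R(S)$, and for larger $x$ it is zero. ∎

The first factor of $U_\lambda(S)$ is governed by the additive weight $w(S)$. We next show that a few values of $\varphi_S$ determine the second factor with a small relative error.

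Say that $\sigma>0$ *fits* $S$ if $\sigma^2/8\le1+v(S)\le9\sigma^2/8$. In this case, (F2) gives
$$1/(4\sigma)\le Q(S)\le3/\sigma. \tag{5}$$
Put $K=26/\delta^3$, $T=2\pi\sigma/\delta$, $\xi_j=j\delta/\sigma$, and
$$G_S(y)=\frac1T\sum_{|j|\le K}\Big(1-\frac{|j|}{K+1}\Big)\varphi_S(\xi_j)\,e^{-\mathrm i\xi_jy}.$$

**Theorem 2.** *Let Assumption 1 hold, and let $\sigma$ fit $S$. Then*
$$e^{-3\delta}Q(S)\le\max_yG_S(y)\le(1+\delta)Q(S). \tag{6}$$
*If $\sigma$ also fits $S'$, and $|\varphi_S(\xi_j)-\varphi_{S'}(\xi_j)|\le1/(2K)$ for $j=1,\dots,K$, then $Q(S)\le e^{5\delta}Q(S')$.*

*Proof.* Let $p$ be the density of $Y_S$, and put $Q=Q(S)$. We have $G_S(y)=\mathbb E\,\mathcal F(Y_S-y)$, where
$$\mathcal F(u)=\frac{\sin^2((K+1)\pi u/T)}{T(K+1)\sin^2(\pi u/T)}$$
is the Fejér kernel. It is nonnegative, has period $T$, and has integral 1 over a period. It also satisfies $\mathcal F(u)\le T/(4Ku^2)$ for $|u|\le T/2$.

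Each set $\{p>t\}$ is an interval. An interval of length $\ell$ contains at most $1+\ell/T$ points of a progression with step $T$. Integration over $t\in(0,Q)$ gives $\sum_{n\in\mathbb Z}p(y+nT)\le Q+1/T$ for all $y$. Hence, $G_S\le Q+1/T$. Since $1/T\le\delta Q$ by (5), the upper bound in (6) follows.

Let $\ell(t)$ be the length of the interval $\{p>e^{-t}Q\}$, $t>0$. Since $p$ is log-concave, $\ell$ is concave, nonnegative and nondecreasing. Thus, $\ell(t)\le(1+t/\delta)\ell(\delta)$, and
$$1=Q\int_0^\infty\ell(t)e^{-t}\,dt\le Q\,\ell(\delta)(1+1/\delta).$$
By (5), $\ell(\delta)\ge\delta\sigma/4$. The integral of $\mathcal F$ over $\delta\sigma/8\le|u|\le T/2$ is at most $8\pi/(K\delta^2)\le\delta$. Therefore, at the midpoint $y$ of the interval $\{p>e^{-\delta}Q\}$,
$$G_S(y)\ge(1-\delta)e^{-\delta}Q\ge e^{-3\delta}Q .$$

In the last statement, the hypothesis gives $|G_S-G_{S'}|\le1/T\le\delta Q(S')$. By (6), $Q(S)\le e^{3\delta}(1+2\delta)Q(S')\le e^{5\delta}Q(S')$. ∎

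**Comment 2.** For $\lambda\in\Lambda$ and rational $\xi$, the numbers $w_e$, $v_e$, $\varphi_e(\xi)$ and $\mathbb EY_e^j$ can be computed to any polynomial number of binary digits in polynomial time. Indeed, they are expressed through the integrals $\mathbb E[X_e^je^{z(X_e-d_e)}]$ with $\operatorname{Re}z=\lambda$, which have closed forms. The normalizing factor $\mathbb Ee^{\lambda(X_e-d_e)}$ is at least $e^{-2L}$.

Further, $\max G_S\ge1/T$ and $|G_S'|=O(K^2/T^2)$. Hence, $O(K^2/\delta)$ equally spaced points determine $\max G_S$ within a factor $e^\delta$. By (6), one can compute, in time polynomial in $|I|$ and $1/\delta$, a rational number $\bar U_\lambda(S)$ such that
$$U_\lambda(S)\le\bar U_\lambda(S)\le e^{6\delta}U_\lambda(S). \tag{7}$$

We now make the condition of Theorem 2 additive. A *profile* is a triple $(H,F,a)$, where $H$ and $F$ are disjoint subsets of $E$, and $a_e\in\mathbb R^k$, $e\in E$, are vectors that vanish outside $F$. A structure $S$ is *admissible* if $H\subseteq S\subseteq H\cup F$. The profile *describes* a structure $S'$ if $S'$ is admissible and, for every admissible $S$,
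$$\|a(S)-a(S')\|\le1\quad\text{implies}\quad Q(S)\le e^{5\delta}Q(S').$$
Here and below, $\|\cdot\|$ is the maximum norm.

**Theorem 3.** *For each $\lambda\in\Lambda$, one can enumerate a list of profiles such that every structure is described by one of them. The list can be chosen as follows.*

*(a) Under Assumption 1, it has $(m/\delta)^{\operatorname{poly}(1/\delta)}|I|^{O(1)}$ members, with $k=2K+1$ and $\|a_e\|\le1/(16k)$.*

*(b) Under Assumption 2, it has $(m/\delta)^{O(\log(1/\delta))}|I|^{O(1)}$ members, with $k=O(\log(1/\delta))$ and $\|a_e\|\le256Kk$.*

*Proof.* Fix $S'$, and let $\sigma$ be a power of two such that $\sigma^2/4<1+v(S')\le\sigma^2$. Since $v_e\le(2Ld_e)^2$, we have $1\le\sigma\le6Ld(E)$. All such powers of two are enumerated.

(a) Put $\gamma=1/(256kK^3)$. Compute a set $F$ that contains all elements with $v_e\le\gamma\sigma^2/2$ and no element with $v_e>\gamma\sigma^2$. Put $H=S'\setminus F$. Then $|H|\le2/\gamma$, so the candidates for $H$ can be enumerated.

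Let $e\in F$ and $1\le j\le K$. Since $\mathbb EY_e=0$, we have $|\varphi_e(\xi_j)-1|\le v_e\xi_j^2/2\le K^2\gamma/2$. The principal logarithm therefore satisfies $|\ln\varphi_e(\xi_j)|\le K^2\gamma$. Let $a_e$ consist of $v_e/\sigma^2$ and the real and imaginary parts of these $K$ logarithms, all multiplied by $16K$. Then $\|a_e\|\le16K^3\gamma=1/(16k)$.

Let $S$ be admissible with $\|a(S)-a(S')\|\le1$. The first coordinate gives $|v(S)-v(S')|\le\sigma^2/8$, so $\sigma$ fits both structures. The other coordinates give
$$\varphi_S(\xi_j)=\varphi_{S'}(\xi_j)\,e^{z_j},\qquad|z_j|\le1/(8K). \tag{8}$$
Hence, $|\varphi_S(\xi_j)-\varphi_{S'}(\xi_j)|\le1/(4K)$, and Theorem 2 applies.

(b) Tilting preserves log-concavity of a density. Thus, each $Y_e$ is zero or has a log-concave density. We need two consequences of this.

First, let $z$ be complex with $|z|\sqrt{v_e}\le1/20$. By (F3), $|\varphi_e(z)-1|\le\sum_{j\ge1}(j/10)^j/j!\le1/2$. So $\ln\varphi_e$ is analytic and bounded by 1 in this disk. Cauchy's inequalities give
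$$\ln\varphi_e(\xi)=\sum_{r\ge2}b_{er}(\mathrm i\xi)^r,\qquad b_{er}\in\mathbb R,\quad|b_{er}|\le(20\sqrt{v_e})^r. \tag{9}$$
The coefficients $b_{er}$ are computed from the moments of $Y_e$.

Second, there is an absolute constant $\rho<1$ such that
$$|\varphi_e(\xi)|\le\rho\quad\text{whenever}\quad|\xi|\sqrt{v_e}\ge1/160. \tag{10}$$
Indeed, the density of $Y_e$ is unimodal, so by (F2) its total variation is at most $2/\sqrt{v_e}$. Hence, $|\varphi_e(\xi)|\le1/2$ for $|\xi|\sqrt{v_e}\ge4$. Now apply ten times the inequality $1-|\varphi_e(2\xi)|^2\le4(1-|\varphi_e(\xi)|^2)$, which follows from $1-\cos2u\le4(1-\cos u)$.

Choose integers $h,k=O(\log K)$ such that $\rho^h\le1/(4K)$ and $3200K^2\,2^{-k}\le1/(32K)$. Put $s_t=2^t\sigma/(40K)$ for $t=0,1,\dots$, stopping at the first $t$ with $s_t\ge2\sigma$. For each $t$, compute a set $F_t$ that contains all elements with $\sqrt{v_e}\le s_t/2$ and no element with $\sqrt{v_e}>s_t$. The last of these sets contains $S'$.

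Take the smallest $t$ with $|S'\setminus F_t|\le h$. Let $H$ be the union of $S'\setminus F_t$ and, if $t>0$, of some $h$ elements of $S'\setminus F_{t-1}$. Since $|H|\le2h$, the candidates for $t$ and $H$ can be enumerated. Put $F=F_t\setminus H$, $\omega=1/(40s_t)$, and
$$a_e=16Kk\,\big(v_e/\sigma^2,\ b_{e2}\omega^2,\dots,b_{ek}\omega^k\big),\qquad e\in F.$$
For $e\in F$, we have $v_e\le16\sigma^2$, and (9) gives $|b_{er}|\omega^r\le2^{-r}v_e/s_t^2$. This proves the bound on $\|a_e\|$.

Let $S$ be admissible with $\|a(S)-a(S')\|\le1$. As in (a), $\sigma$ fits both structures. Consider $j\in\{1,\dots,K\}$.

If $\xi_j\le\omega$, sum the series (9) at $\xi_j$ over $S\cap F$ and over $S'\cap F$. In each sum, the terms with $r>k$ contribute at most $2^{-k}\cdot2\sigma^2/s_0^2\le1/(32K)$ in absolute value. The remaining parts of the two sums differ by at most $1/(16K)$. So (8) holds.

If $\xi_j>\omega$, then $t>0$, because $\xi_K\le1/(40s_0)$. Hence, $H$ contains $h$ elements with $\sqrt{v_e}>s_t/4$. By (10), both $|\varphi_S(\xi_j)|$ and $|\varphi_{S'}(\xi_j)|$ are at most $\rho^h\le1/(4K)$.

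In both cases, the condition of Theorem 2 is satisfied. ∎

Fix an integer $\Omega\ge1+\ln(24Ld(E))$ bounded by a polynomial in $|I|$. Let $w_{\min}$ be the minimum of $w(S)$ over all structures. Each $\lambda$ and each profile define the following auxiliary problem.

**Problem $P(\lambda,H,F,a)$.** Find a list of structures with the following property. For every admissible $S'$ with $w(S')\le w_{\min}+\Omega$, the list contains an admissible $S$ such that
$$w(S)\le w(S')+\delta,\qquad\|a(S)-a(S')\|\le1. \tag{11}$$

Let $0<\varepsilon\le1/2$, and put $\delta=1/\lceil26/\varepsilon\rceil$.

**Procedure Tilt.**

**Step 1.** Min imize $d(S)$ over $\mathcal S(E)$. If the minimum is at most $B$, output a minimizer and the bound $\bar R=0$, and stop.

**Step 2.** For each $\lambda\in\Lambda$ and each profile from Theorem 3, solve the problem $P(\lambda,H,F,a)$. Compute $\bar U_\lambda(S)$ for each structure $S$ in the resulting list.

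**Step 3.** Output the smallest computed value $\bar R$ and the corresponding structure.

**Theorem 4.** *Under Assumption 1, the procedure Tilt outputs a structure $\hat S$ and a number $\bar R$ such that $R(\hat S)\le\bar R\le(1+\varepsilon)R^*$.*

*Proof.* The case $R^*=0$ is settled in Step 1. Otherwise, the first inequality follows from (3) and (7).

Let $S^*$ be optimal. By Theorem 1, choose $\lambda\in\Lambda$ with $U_\lambda(S^*)\le e^\delta R^*$. By (F2), every structure satisfies $1/(24Ld(E))\le Q(S)\le1$. Applying (3) to a minimizer of $w$ gives $R^*\le e^{w_{\min}-\lambda B}$. Therefore,
$$w(S^*)\le w_{\min}+\delta-\ln Q(S^*)\le w_{\min}+\Omega .$$
Take a profile that describes $S^*$. Step 2 finds an admissible $S$ that satisfies (11) with $S'=S^*$. Then $U_\lambda(S)\le e^{6\delta}U_\lambda(S^*)$, and
$$\bar R\le e^{6\delta}U_\lambda(S)\le e^{13\delta}R^*\le(1+\varepsilon)R^*.\qquad∎$$

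## 3 | APPROXIMABLE SPECIAL CASES

We use the following notation for running times:
$$t_1=(m/\varepsilon)^{\operatorname{poly}(1/\varepsilon)}\,|I|^{O(1)},\qquad t_2=(m/\varepsilon)^{O(\log(1/\varepsilon))}\,|I|^{O(1)}.$$

In Sections 3.1 and 3.2, each profile is first made integer. Choose an integer vector within distance 1 of $2m\,a_e$. Append two coordinates, the indicators of $e\in H$ and of $e\notin H\cup F$. Denote the result by $\bar a_e$.

If $S'$ is admissible and $\bar a(S)=\bar a(S')$, then $S$ is admissible and $\|a(S)-a(S')\|\le1$. All the sums $\bar a(S)$, $S\subseteq E$, lie in a box with $(m/\delta)^{O(k)}$ integer points.

### 3.1 | Problem MIN-OVERRUN-PATH

Here the structures are the paths from a source to a target in a graph. Suppose first that the graph is directed and acyclic. Replace each $w_e$ by a rational number within $\delta/(2m)$ of it. For each node and each integer vector $b$ in the box, dynamic programming finds a lightest path from the source to this node with $\bar a$-sum $b$, if one exists. The paths obtained at the target solve the problem $P(\lambda,H,F,a)$.

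For an arbitrary directed graph with $n$ nodes, take $n$ layers of copies of the nodes, and copy every arc between each two consecutive layers. Give each copy of an arc an independent copy of its variable. Join the copies of the target to a new target by arcs with $X_e=0$.

Every original path appears in this acyclic graph with the same overrun probability. Conversely, a path in the new graph defines a walk in the original one. Removing the cycles of this walk removes nonnegative summands and leaves independent copies of the variables of distinct arcs. Thus, it does not increase the overrun probability. An undirected edge is treated as two opposite arcs.

**Corollary 1.** *For paths in a directed or undirected graph, a solution satisfying (1) can be found in time $t_1$ under Assumption 1, and in time $t_2$ under Assumption 2.*

### 3.2 | Problems MIN-OVERRUN-SPAN and MIN-OVERRUN-MATCH

Consider a family with the following two properties.

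- **(A)** The convex hull of the incidence vectors $\chi_S$ is $\{x: Ax\ge b\}$, where $A$ has entries in $\{0,\pm1\}$ and $b$ is integer. A violated row, if any, can be found in polynomial time.
- **(B)** Given integer weights $u_e$ and an integer $z$, a structure with $u(S)=z$ can be found in pseudo-polynomial time if one exists.

Spanning trees, spanning arborescences and perfect matchings have property (A), see Schrijver [25]. Property (B) holds deterministically for the first two families (Barahona and Pulleyblank [3]), and with randomization for the third (Mulmuley et al. [21]).

**Theorem 5.** *For a family with properties (A) and (B), the problem $P(\lambda,H,F,a)$ with a profile from Theorem 3 can be solved in $(m/\delta)^{O(k)}|I|^{O(1)}$ time.*

*Proof.* The weights $w_e$ can be exponentially large, so we first shrink them. Take rational $w'_e$ with $|w'_e-w_e|\le\delta/(8m)$. By (A), the ellipsoid method finds a basic optimal dual solution for minimizing $w'$ over the polytope [14, Section 6.5]. This gives at most $m$ rows $A_i$ and multipliers $y_i\ge0$ such that $w'=\sum_iy_iA_i$ and
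$$w'(S)-w'_{\min}=\sum_iy_i\,(A_i\chi_S-b_i).$$
Put
$$y''_i=\min\{y_i,\Omega+1\},\qquad w''=\sum_iy''_iA_i,\qquad D(S)=\sum_iy''_i\,(A_i\chi_S-b_i).$$
Then $|w''_e|\le m(\Omega+1)$, and $D(S)$ differs from $w''(S)$ by a constant. The slacks $A_i\chi_S-b_i$ are nonnegative integers. Hence, $D(S)\le w'(S)-w'_{\min}$, with equality whenever $D(S)<\Omega+1$.

Append the coordinate $\lfloor2mw''_e/\delta\rfloor$ to $\bar a_e$. Encode the extended vectors as integers, using a base large enough that distinct sums have distinct codes. The codes have magnitude at most $(m/\delta)^{O(k)}\Omega$. By (B), find one structure for every attainable sum.

Let $S'$ be as in the problem $P(\lambda,H,F,a)$, and let $S$ be the structure found for its sum. Then
$$D(S)\le D(S')+\delta/2\le\Omega+3\delta/4<\Omega+1.$$
It follows that $w'(S)\le w'(S')+\delta/2$, and so $w(S)\le w(S')+\delta$. The other requirements follow from $\bar a(S)=\bar a(S')$. ∎

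In the randomized case, each call of (B) is repeated often enough to make the total failure probability at most $1/3$.

**Corollary 2.** *For spanning trees and spanning arborescences, a solution satisfying (1) can be found in time $t_1$ under Assumption 1, and in time $t_2$ under Assumption 2. The same holds for perfect matchings with a randomized algorithm.*

### 3.3 | Problem MIN-OVERRUN-BASE

Here the structures are the bases of a matroid given by an independence oracle. We use the profiles of Theorem 3(a) and a rounding argument of Grandoni and Zenklusen [13].

Take rational $w'_e$ and $a'_e$ with $|w'_e-w_e|\le\delta/(2m)$ and $\|a'_e-a_e\|\le1/(16km)$. For each $b\in\frac14\mathbb Z^k$ with $\|b\|\le m$, minimize $\sum_e w'_ex_e$ over the base polytope, subject to
$$x_e=1\ \ (e\in H),\qquad x_e=0\ \ (e\notin H\cup F),\qquad\Big\|\sum_ea'_ex_e-b\Big\|\le\frac18 .$$
If this program is feasible, compute an optimal vertex $x$. It lies on a face of the base polytope of dimension at most $k$.

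This face is itself the base polytope of a matroid. Its dimension equals $m$ minus the number of connected components of that matroid. A component with $r\ge2$ elements contributes $r-1\ge r/2$ to the dimension. So at most $2k$ coordinates vary on the face, and $x$ has at most $2k$ fractional coordinates.

Add to the list a base $S$ of minimum weight $w'$ among those that agree with the integer coordinates of $x$. Then
$$w'(S)\le\sum_ew'_ex_e,\qquad\Big\|a'(S)-\sum_ea'_ex_e\Big\|\le2k\cdot\frac1{8k}=\frac14 .$$
Every admissible $S'$ is feasible for some $b$. The base found for this $b$ satisfies $w(S)\le w(S')+\delta$ and $\|a(S)-a(S')\|\le\frac14+\frac14+\frac18<1$.

**Corollary 3.** *For the bases of a matroid, a solution satisfying (1) can be found in time $t_1$ under Assumption 1.*

### 3.4 | Other families of structures

Linear optimization alone already gives a ratio that is logarithmic in $1/R^*$.

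**Theorem 6.** *Let Assumption 1 hold, and suppose that nonnegative linear functions can be minimized over $\mathcal S(E)$ in polynomial time. If $R^*>0$, then a structure with $R(S)\le6(1+\ln(1/R^*))\,R^*$ can be found in polynomial time.*

*Proof.* Take $\delta=1/10$. Minimize the Chernoff bound $C_\lambda(S)=e^{w(S)-\lambda B}\ge R(S)$ over $\lambda\in\Lambda$ and $S\in\mathcal S(E)$, within a factor $e^{1/10}$. Put $r=\ln(1/R^*)$, so that $r\le L-1$. Let $\lambda^*$ be as in (4) for an optimal structure $S^*$.

Suppose that $\lambda^*<2\lambda_0$. Letting $x$ increase to 0 in (4) gives $r\le\lambda^*B\le1/5$. Then every structure satisfies the claim.

Otherwise, $\Lambda$ contains a number $\lambda=\theta\lambda^*$ with
$$\frac1{3(1+r)}\le1-\theta\le\frac1{2(1+r)},$$
because consecutive values of $\theta$ in $(0,1]$ differ by at most $1/(10L)$. By (4),
$$C_\lambda(S^*)=\lambda\int_{\mathbb R}e^{\lambda u}R_{S^*}(B+u)\,du\le\lambda\int_{\mathbb R}e^{\lambda u}\min\{1,R^*e^{-\lambda^*u}\}\,du=\frac{(R^*)^\theta}{1-\theta}.$$
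The last expression is at most $3e^{1/2}(1+r)R^*$, and $3e^{1/2+1/10}<6$. ∎

## 4 | REVERSE AND BICRITERIA PROBLEMS

The risk constrained problems of Álvarez-Miranda et al. [1] and Gurevsky et al. [15] have the following counterpart, in which $C\in(0,1]$ is a rational part of the input.

**Problem REV-MIN-OVERRUN.**
$$\min_{(S,B)}B,\quad\text{subject to}\quad R_S(B)\le C,\quad S\in\mathcal S(E),\quad B\in\{0,1,2,\dots\}.$$

Let $B^*$ be its optimal value. Call a budget *accepted* if the procedure Tilt returns $\bar R\le(1+\varepsilon)C$ for it. By Theorem 4, every $B\ge B^*$ is accepted. A bisection search between $-1$, declared not accepted, and $d(E)$ finds an accepted budget $B$ such that $B-1$ is not accepted. Then $B\le B^*$.

**Corollary 4.** *Under the assumptions and within the time bounds of Corollaries 1–3, one can find a pair $(S,B)$ with $B\le B^*$ and $R_S(B)\le(1+\varepsilon)C$.*

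In the bicriteria problem, both $B$ and $R_S(B)$ are minimized. By (2), every positive value $R_S(B)$ with an integer $B$ exceeds $e^{-L}$. Apply Corollary 4 for $C=(1+\varepsilon)^{-j}$, $j=0,1,\dots,\lceil2L/\varepsilon\rceil$. Add the pair $(S,d(S))$ with the minimum $d(S)$.

**Corollary 5.** *Under the assumptions and within the time bounds of Corollaries 1–3, one can find $O(L/\varepsilon)$ pairs with the following property. For every structure $S'$ and every integer $B'\ge0$, one of these pairs $(S,B)$ satisfies $B\le B'$ and $R_S(B)\le(1+\varepsilon)^2R_{S'}(B')$.*

## 5 | HARD SPECIAL CASES

All the variables in this section are independent. A *chain* is a graph obtained from a path by replacing its edges with groups of parallel edges. Its end-to-end paths coincide with its spanning trees. We first show that log-concavity cannot simply be dropped.

**Theorem 7.** *For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate MIN-OVERRUN within a factor $2^{|I|^{1-\gamma}}$, even on chains in which each $X_e$ takes only the values $c_e$ and $d_e$.*

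*Proof.* Consider an instance of PARTITION of length $\ell$, with positive integers $u_1,\dots,u_n$ of sum $2A$. Put $M=2A+1$, $B=nM+A$ and $p=2^{-t}$, where $t=\ell^{\lceil2/\gamma\rceil}$.

Group $i=1,\dots,n$ has two edges, with $(c_e,d_e)=(u_i,M)$ and $(c_e,d_e)=(0,M+u_i)$. Each takes its upper value with probability $p$. The last group is one special edge, equal to $nM$ with probability $p^n$ and to 0 otherwise. Let $J$ be the set of the groups $i\le n$ in which $S$ uses the first edge.

- If $u(J)>A$, then the upper value of the special edge causes an overrun. So $R(S)\ge p^n$.
- If $u(J)<A$, then the upper values of all the other $n$ edges cause an overrun. So $R(S)\ge p^n$.
- If $u(J)=A$, then an overrun requires the upper values of the special edge and of at least one other edge. So $R(S)\le np^{n+1}$.

Since $|I|=O(\ell t)$, the gap $2^t/n$ exceeds $2^{|I|^{1-\gamma}}$ for large $\ell$. ∎

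The next theorem shows that an exponent polynomial in $1/\varepsilon$, as in $t_1$, is needed already for concave risk functions of the same value range. For the Exponential Time Hypothesis (ETH) and the class W[1], see Cygan et al. [8].

**Theorem 8.** *Consider MIN-OVERRUN on chains, with all $f_e$ concave on $[c_e,d_e]=[0,1]$, $f_e(0)=1$ and $f_e(1)=0$, a jump at 1 being allowed. This problem has no fully polynomial time approximation scheme (FPTAS) unless P = NP. Under ETH, there is $\gamma>0$ such that it has no approximation scheme with running time $|I|^{O(\varepsilon^{-\gamma})}$.*

*Proof.* We reduce from MAX-CUT in a graph with $n$ vertices and $q\ge1$ edges. For functions that vanish at 0, put
$$\langle u,u^\circ\rangle=\int_0^1u(1-x)\,du^\circ(x).$$
Integration by parts shows that this form is symmetric. Let $g(x)=2x-x^2$, and let $\beta(x)=x^6(1-x)^6$ on $[0,1]$ and $\beta(x)=0$ elsewhere. Put $\eta=1/(2q+2)$ and $u_l(x)=\beta''(x/\eta-l)$, $l=1,\dots,q$. The supports of these functions lie in $(0,1/2]$ and have disjoint interiors.

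Define functions $h_1,\dots,h_n$, initially zero, as follows. If edge number $l$ joins vertices $i<j$, add $\tau u_l(x)$ to $h_j$ and $\tau u_l'(1-x)$ to $h_i$. Here $\tau$ is a small rational constant times $\eta^3$, chosen so that $|h_i''|\le1$ for all $i$.

Each $h_i$ is orthogonal to linear functions, so $\langle h_i,g\rangle=0$. For $i<j$, comparison of the supports shows that $\langle h_i,h_j\rangle$ equals $\kappa=\tau^2\int(u_1')^2$ if $ij$ is an edge, and 0 otherwise. The number $\kappa$ is rational, is at most 1, and is a constant multiple of $\eta^5$.

The functions $g\pm h_i$ are concave distribution functions on $[0,1]$. Put $p=\kappa/(2n^3)$. Group $i$ of the chain has one edge for each sign $s_i\in\{\pm1\}$. Its variable is $1-D$, where $D=0$ with probability $1-p$, and otherwise $D$ has the distribution function $g+s_ih_i$. These risk functions are as stated in the theorem.

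Put $B=n-1$. An overrun means that the $n$ selected variables $D$ sum to less than 1. Conditioning on the set of those that are nonzero gives
$$R(S)=R_0+p^2(1-p)^{n-2}\kappa\sum_{\text{edges }ij}s_is_j+r(S),\qquad0\le r(S)\le n^3p^3,$$
where $R_0$ does not depend on $S$.

For a cut that is not maximum, the sum over the edges exceeds its minimum by at least 2. Since $(1-p)^{n-2}\ge1/2$, such a cut has
$$R(S)\ge R^*+\kappa p^2-n^3p^3=R^*+\kappa p^2/2 .$$
As $R^*\le1$, a solution satisfying (1) with $\varepsilon=\kappa p^2/3$ gives a maximum cut. Both $1/\varepsilon$ and $|I|$ are polynomial in $n$. It remains to recall that MAX-CUT is NP-hard and, under ETH, has no $2^{o(n)}$ time algorithm. ∎

Finally, the exponent in $t_2$ cannot be made constant, even for linear risk functions.

**Theorem 9.** *The problem MIN-OVERRUN-PATH on directed acyclic graphs with uniform distributions has no FPTAS unless FPT = W[1].*

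*Proof.* Consider the following problem. Given sets $V_1,\dots,V_k\subseteq\{-n,\dots,n\}^M$, $k\ge2$, decide whether there are $u_i\in V_i$ with $\sum_iu_i=0$.

It is W[1]-hard for the parameter $k+M$, by a standard reduction from MULTICOLORED CLIQUE on the vertices $1,\dots,n$. The coordinates are the ordered pairs of distinct colors, and there is a set for each color and for each unordered pair of colors. A vertex $x$ of color $i$ has entry $x$ in all the coordinates $(i,j)$. An edge $xy$ with colors $i,j$ has entry $-x$ in $(i,j)$ and entry $-y$ in $(j,i)$. All other entries are zero.

Below, constants are computable functions of $k$ and $M$. Put $M'=M+1$ and $N=k(2M'+1)$. The graph consists of $k$ blocks in series. Block $i$ has one parallel route of $2M'+1$ arcs for each vector of $V_i$. An arc of *width* $z\le3$ has the interval $[3-z,3]$, and $B=3N-1$. At the end, all the data are scaled to integers.

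By the inclusion–exclusion formula, a path with widths $z_1,\dots,z_N$ has
$$R(S)=\frac{\Phi}{N!\,z_1\cdots z_N},\qquad\Phi=\sum_{J\subseteq\{1,\dots,N\}}(-1)^{|J|}\big(1-z(J)\big)_+^N .$$
The last arc of each route will have a width in $[1,3]$, so it does not affect $\Phi$. The other $2M'$ widths will be close to the vector $z^0$ with entries
$$\alpha_j=\frac12-\frac{2j}{20M'},\qquad\beta_j=\frac12+\frac{2j-1}{20M'},\qquad j=1,\dots,M'.$$
These entries exceed $1/3$, and no two of them, equal or not, sum to 1. Write the width vector selected in block $i$ as $z^0+t_i$. For small $t_1,\dots,t_k$, only the sets with $|J|\le2$ contribute to $\Phi$. Thus, $\Phi$ is locally a positive polynomial, symmetric in $t_1,\dots,t_k$.

The matrix of its mixed derivatives in $t_1$ and $t_2$ at zero has the entries $N(N-1)(1-z_l^0-z_{l'}^0)_+^{N-2}$. Its $(\beta,\beta)$ block is zero. Its $(\alpha,\beta)$ block is triangular and nonsingular, because $\alpha_i+\beta_j<1$ if and only if $j\le i$. Hence, this matrix has exactly $M'$ positive eigenvalues.

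The corresponding matrix $W$ for $\ln\Phi$ is a positive multiple of it minus a matrix of rank at most one. So $W$ has at least $M$ positive eigenvalues. Choose a rational $2M'\times M$ matrix $P$ such that $u^\top P^\top WPu\ge u^\top u$ for all $u\in\mathbb R^M$.

Let $y_i$ be the width of the last arc selected in block $i$. By Taylor's formula and symmetry,
$$\ln R(S)=\text{const}+\sum_i\big(\psi(t_i)-\ln y_i\big)+\frac12\Big(\sum_it_i\Big)^{\!\top}W\Big(\sum_it_i\Big)+O\big(\max_i\|t_i\|^3\big),$$
where $\psi$ is a quadratic polynomial with rational coefficients and $\psi(0)=0$. For the route of a vector $u$, put
$$t=\tau Pu,\qquad y=2+2\psi(t)+\psi(t)^2 .$$
Then $\ln y=\ln2+\psi(t)+O(\|t\|^3)$, and
$$\ln R(S)=\text{const}+\frac{\tau^2}2\Big(\sum_iu_i\Big)^{\!\top}P^\top WP\Big(\sum_iu_i\Big)+O(\tau^3n^3).$$

Let $\tau$ be a sufficiently small rational constant times $n^{-3}$. Then the widths are in the required ranges, and the remainder is at most $\tau^2/16$ in absolute value. The value $\ln R(S)$ of a selection with a nonzero sum exceeds that of a selection with zero sum by at least $3\tau^2/8$. Hence, a solution satisfying (1) with $\varepsilon=\tau^2/4$ has zero sum whenever this is possible. An FPTAS would thus be a fixed-parameter algorithm for the vector problem. ∎

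## 6 | CONCLUSIONS AND OPEN QUESTIONS

Concave risk functions of the same value range were introduced in [15] as a class for which the sum of the risks is easy to minimize. For independent data, the weaker condition of log-concavity allows the overrun probability itself to be minimized with an arbitrarily small relative error. Table 1 summarizes the results.

**TABLE 1** Achieving guarantee (1) for independent data with piecewise polynomial risk functions

| Data | Structures | Running time | Lower bound |
|---|---|---|---|
| Log-concave densities, including linear risk functions | Paths, spanning trees, arborescences, perfect matchings$^a$ | $t_2$ | No FPTAS for paths unless FPT = W[1] |
| Log-concave risk functions, including concave ones | The same, and matroid bases | $t_1$ | For paths and trees, no FPTAS unless P = NP, and the exponent is $\varepsilon^{-\Omega(1)}$ under ETH |
| Two-point distributions | Paths, spanning trees | – | Factor $2^{\lvert I\rvert^{1-\gamma}}$ is NP-hard |

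$^a$ The algorithm for perfect matchings is randomized.

The constants in the approximation schemes are large and have not been optimized. In contrast, the algorithm of Theorem 6 only solves a polynomial number of ordinary linear problems over the structures.

Several questions remain open. Theorem 9 excludes a constant exponent in $t_2$, but does not show that $\log(1/\varepsilon)$ is the right order. It also does not cover spanning trees. The reverse problem is solved here with a factor $1+\varepsilon$ in the probability and no loss in the budget, and a version with an additional cost objective deserves study. Finally, independence is used both in (F1) and in the additivity of $w$, and it would be useful to identify dependence models that still allow a relative guarantee.
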